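# Learning Multi-Agent Dynamics from the Time-Averaged Distribution of Distances

Claude

*Autonomous unpublished manuscript*

## 1 New data

Bongini, Fornasier, Hansen and Maggioni [1, 2] learn the kernel $a$ of the system

$$\dot x_i=\frac1N\sum_{j=1}^N a(|x_i-x_j|)\frac{x_j-x_i}{|x_j-x_i|},\qquad i=1,\dots,N,\tag{1}$$

from its trajectories, by minimizing an error functional with mean-field limit $E$. They measure the result in $L_2(\rho)$, where $\rho$ is the law of the distance between two random agents at a random time in $[0,T]$.

This note asks what can be learned when **$\rho$ itself is the only observation**. It records no positions, velocities, labels or times. When $T$ and the initial distribution are known, the answer has two parts.

1.) For nondecreasing kernels nothing is lost: $\rho$ determines the trajectory of every agent, and hence everything about $a$ that the trajectories determine. The nonlinear map from $a$ to the distribution function of $\rho$ is a monotone operator, and its monotonicity pairing is bounded above and below by powers of $E$ (Theorem 2.1). No coercivity is assumed. If $a'$ is bounded away from zero, a simple iteration recovers the trajectories from $n$ sampled distances with error $O(n^{-1/4})$, in every dimension. No better rate holds uniformly in the initial distribution (Theorems 4.1 and 4.2).

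2.) The condition $a'\ge0$ is the exact threshold. For every $\varepsilon>0$ and $T>0$ there are two smooth kernels with slopes in $[-\varepsilon,\varepsilon]$ that move the same six agents along different trajectories and produce the same $\rho$ (Theorem 2.2).

The first statement is a dynamical counterpart of Henderson's theorem in equilibrium statistical mechanics. Earlier work is discussed in Section 3.

### 1.1 Mean-field flow

For real numbers $\lambda<L$ let

$$X_{\lambda,L}=\{a:\mathbb R_+\to\mathbb R\ \text{Lipschitz}\mid a(0)=0,\ \lambda\le a'\le L\ \text{a.e.}\}.$$

Capital letters denote primitives, $A(r)=\int_0^ra$. The potential $U_a(\xi)=A(|\xi|)$ on $\mathbb R^d$ has gradient $F[a](\xi)=a(|\xi|)\xi/|\xi|$, with $F[a](0)=0$. Both $U_a-\frac\lambda2|\xi|^2$ and $\frac L2|\xi|^2-U_a$ are convex, being convex nondecreasing functions of $|\xi|$. In particular $F[a]$ is Lipschitz.

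Fix a probability measure $\mu_0$ on $\mathbb R^d$ with barycenter $\bar x$ and finite variance $\sigma^2=\int|x-\bar x|^2d\mu_0$. Let $H=L_2(\mu_0;\mathbb R^d)$, with norm $\|\cdot\|$, and put

$$J_a(u)=\frac12\iint U_a(u(x)-u(y))\,d\mu_0(x)d\mu_0(y).$$

Its gradient is $\nabla J_a(u)(x)=\int F[a](u(x)-u(y))\,d\mu_0(y)$. The transport map of [1] is the unique solution in $H$ of

$$\frac{d}{dt}\mathcal T^a_t=-\nabla J_a(\mathcal T^a_t),\qquad \mathcal T^a_0=\mathrm{id}.\tag{2}$$

With $\mu^a_t=\mathcal T^a_t\#\mu_0$, it is the flow of the Lipschitz field $-F[a]*\mu^a_t$, which defines it at every point. If $\mu_0$ is an empirical measure, (2) is just (1). Finite systems are therefore included in what follows.

### 1.2 Stability of solutions of (2)

Define

$$D_a(v,u)=J_a(v)-J_a(u)-\langle\nabla J_a(u),v-u\rangle .$$

For $h\in H$ with mean $\bar h$ we have $\frac12\iint|h(x)-h(y)|^2d\mu_0d\mu_0=\|h-\bar h\|^2$. The convexity properties of $U_a$ thus give, for $h=u-v$,

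$$\frac\lambda2\|h-\bar h\|^2\le D_a(v,u)\le\frac L2\|h-\bar h\|^2.\tag{3}$$

Hence for $\lambda\geq0$ the functional $J_a$ is convex and its gradient is $L$-Lipschitz. Since $F[a]$ is odd, $\mathcal T^a_t$ has mean $\bar x$ for all $a$ and $t$.

**Lemma 1.1.** *Let $a\in X_{0,L}$ and $u_t=\mathcal T^a_t$.*

*(i) We have $\|\dot u_t\|\le L\sigma$ and $\|\dot u_t-\dot u_s\|\le L^2\sigma|t-s|$.*

*(ii) If $w\in C^1([0,T];H)$ and $w_0=\mathrm{id}$, then $\|w_t-u_t\|\le\int_0^t\|\dot w_s+\nabla J_a(w_s)\|\,ds$.*

*(iii) Each distance $|u_t(x)-u_t(y)|$ is nonincreasing in $t$. If $x\ne y$ and $a$ is strictly increasing, it stays positive and has a continuous negative derivative.*

*Proof.* The constant map $\bar x$ is a critical point of $J_a$, so monotonicity of $\nabla J_a$ gives $\|u_t-\bar x\|\le\sigma$. Applying the Lipschitz bound for $\nabla J_a$ twice yields (i). Monotonicity also gives

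$$\frac{d}{dt}\frac12\|w-u\|^2\le\langle\dot w+\nabla J_a(w),w-u\rangle,$$

which implies (ii). For (iii), the field $F[a]*\mu^a_t$ is the gradient of the convex function $U_a*\mu_t^a$, which is strictly convex if $a$ is strictly increasing. Distinct trajectories of a Lipschitz field do not meet. □

In particular, if $\operatorname{supp}\mu_0$ has diameter at most $R$, only the restriction of $a\in X_{0,L}$ to $[0,R]$ matters.

### 1.3 Learning $a$ from $\rho$

Let $\varrho^a_t$ be the law of $|x-y|$ under $\mu^a_t\otimes\mu^a_t$, and put

$$\rho_a=\frac1T\int_0^T\varrho^a_t\,dt,\qquad G_a(r)=\rho_a([0,r]).$$

For a true kernel $a$ and a competitor $b$, the error functional of [1] is

$$E_a(b)=\frac1T\int_0^T\!\!\int\big|(F[b]-F[a])*\mu^a_t\big|^2d\mu^a_t\,dt=\frac1T\int_0^T\|\nabla J_b(\mathcal T^a_t)-\nabla J_a(\mathcal T^a_t)\|^2dt .$$

Evaluating it requires the whole evolution. We compare it with the one-dimensional integral

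$$Q(a,b)=\int_0^\infty(a-b)(G_a-G_b)\,dr=\int(A-B)\,d(\rho_b-\rho_a).\tag{4}$$

The two expressions agree by Fubini's theorem. They converge absolutely because $\rho_a$ and $\rho_b$ have finite second moments. If $a,b\in X_{0,L}$ and $\operatorname{diam}\operatorname{supp}\mu_0\le R$, then

$$|Q(a,b)|\le LR\int_0^R|G_a-G_b|\,dr=LR\,W_1(\rho_a,\rho_b),\tag{5}$$

where $W_1$ is the 1-Wasserstein distance.

### 1.4 Approximation of $\rho$

Let $\rho^N_a$ be the time-averaged distance distribution of (1), started from $N$ independent $\mu_0$-distributed points. The following estimate does not depend on $d$.

**Lemma 1.2.** *If $a\in X_{0,L}$ and $\operatorname{diam}\operatorname{supp}\mu_0\le R$, then*

$$\mathbb E\,W_1(\rho^N_a,\rho_a)\le(3+LT)R/\sqrt N .$$

*Proof.* **Step 1:** We use the standard coupling with the independent paths $z_i(t)=\mathcal T^a_t(x_i(0))$. They satisfy (1) up to the defects

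$$\delta_i=\frac1N\sum_{j}\big(F[a](z_i-z_j)-F[a]*\mu^a_t(z_i)\big).$$

Given $z_i$, the terms with $j\ne i$ are independent and centered, and the remaining term is constant. Each has second moment at most $L^2R^2$, so $\mathbb E|\delta_i|^2\le L^2R^2/N$. Lemma 1.1(ii), applied to the empirical initial measure, gives

$$\mathbb E\,\frac1N\sum_i|x_i(t)-z_i(t)|\le tLR/\sqrt N.$$

Let $\tilde\rho^N$ be the time-averaged distance distribution of the $z_i$. Matching equal pairs at equal times gives $\mathbb E\,W_1(\rho^N_a,\tilde\rho^N)\le TLR/\sqrt N$.

**Step 2:** For fixed $r$ we have $\tilde\rho^N([0,r])-G_a(r)=N^{-2}\sum_{i,j}\zeta_{ij}$, where

$$\zeta_{ij}=\frac1T\int_0^T\mathbf 1_{\{|z_i-z_j|\le r\}}dt-G_a(r)\in[-1,1].$$

If $i,j,k,l$ are distinct, then $\mathbb E\,\zeta_{ij}\zeta_{kl}=0$. There are at most $6N^3$ other quadruples. Integration over $r\in[0,R]$ gives $\mathbb E\,W_1(\tilde\rho^N,\rho_a)\le R\sqrt{6/N}$. □

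## 2 The main result

**Theorem 2.1.** *Let $0\le\lambda<L$ and $a,b\in X_{\lambda,L}$. Then*

$$\|\mathcal T^a_T-\mathcal T^b_T\|^2+2\lambda\int_0^T\|\mathcal T^a_t-\mathcal T^b_t\|^2dt\le T\,Q(a,b).\tag{6}$$

*Moreover, with $C_*=8L^2\sigma^2(1+LT)^5/T$,*

$$E_a(b)^2\le C_*\,Q(a,b),\qquad Q(a,b)\le T(1+2LT)\,E_a(b).\tag{7}$$

*Consequently*

$$\rho_a=\rho_b\iff E_a(b)=0\iff\mathcal T^a_t=\mathcal T^b_t\ \text{ in }H\text{ for all }t\in[0,T].\tag{8}$$

The sign condition cannot be relaxed.

**Theorem 2.2.** *Let $d\ge1$, $T>0$ and $\varepsilon>0$. There are six initial positions in $\mathbb R^d$ and kernels $a_+,a_-\in C_c^\infty((0,\infty))$ with $|a_\pm'|\le\varepsilon$ such that $\rho_{a_+}=\rho_{a_-}$, although the two solutions of (1) have different diameters at some time in $[0,T]$.*

Thus, for $L>0$, the measure $\rho$ determines the flow within $X_{\lambda,L}$ for every $\mu_0$ if and only if $\lambda\ge0$.

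Two lemmas prepare the proof of Theorem 2.1. In both we write

$$u_t=\mathcal T^a_t,\qquad v_t=\mathcal T^b_t,\qquad h_t=u_t-v_t,\qquad \mathcal D(t)=D_a(v_t,u_t)+D_b(u_t,v_t).$$

Since $h_t$ has mean zero, (3) gives

$$\lambda\|h_t\|^2\le\mathcal D(t)\le L\|h_t\|^2.\tag{9}$$

**Lemma 2.3.** *For $a,b\in X_{\lambda,L}$, with $\lambda$ of either sign,*

$$\frac d{dt}\|h_t\|^2+2\mathcal D(t)=\int(A-B)\,d(\varrho^b_t-\varrho^a_t).\tag{10}$$

*In particular*

$$\|h_T\|^2+2\int_0^T\mathcal D(t)\,dt=T\,Q(a,b).\tag{11}$$

*Proof.* By (2),

$$\begin{aligned}\frac d{dt}\frac12\|h\|^2&=\langle\nabla J_a(u),v-u\rangle+\langle\nabla J_b(v),u-v\rangle\\&=J_a(v)-J_a(u)+J_b(u)-J_b(v)-\mathcal D .\end{aligned}$$

Each of the four energies is an integral against a distance distribution. For instance, $J_a(v_t)=\frac12\int A\,d\varrho^b_t$. This proves (10). Integration in time, with $h_0=0$ and (4), gives (11). □

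For $\lambda=0$, the bounds (9) and (11) control only the final state. The next lemma recovers the intermediate times. The idea is that if $\mathcal D$ vanishes, then both energies are affine in the direction $h$. This forces $\langle\ddot h,h\rangle=0$, so $\|h_t\|^2$ is convex in $t$. The proof is a quantitative version of this observation, using finite differences.

**Lemma 2.4.** *For $a,b\in X_{0,L}$,*

$$\Big(\int_0^T\|\dot h_t\|^2dt\Big)^2\le8L^2\sigma^2(1+LT)\,T\,Q(a,b).$$

*Proof.* **Step 1:** Let $0\le s<t\le T$ and $\tau=t-s$. The definition of $D_a$ and (2) give

$$D_a(v_t,u_s)=D_a(v_t,u_t)+D_a(u_t,u_s)+\langle\dot u_t-\dot u_s,h_t\rangle .$$

The left-hand side is nonnegative. By (3) and Lemma 1.1(i), $D_a(u_t,u_s)\le\frac12L^3\sigma^2\tau^2$. Adding the resulting inequality to the one with the two flows exchanged, we get

$$\langle\dot h_t-\dot h_s,h_t\rangle\ge-\mathcal D(t)-L^3\sigma^2\tau^2 .$$

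Lemma 1.1(i) also gives $\|\dot h_s\|\le2L\sigma$ and $\|h_t-h_s-\tau\dot h_s\|\le L^2\sigma\tau^2$. Hence

$$\langle\dot h_s,h_t-h_s\rangle\ge\tau\|\dot h_s\|^2-2L^3\sigma^2\tau^2 .$$

With $k(t)=\langle\dot h_t,h_t\rangle$, the sum of the last two inequalities reads

$$\tau\|\dot h_s\|^2\le k(s+\tau)-k(s)+\mathcal D(s+\tau)+3L^3\sigma^2\tau^2.\tag{12}$$

**Step 2:** Integrate (12) over $s\in[0,T-\tau]$. Since $k=\frac d{dt}\frac12\|h\|^2$,

$$\int_0^{T-\tau}\big(k(s+\tau)-k(s)\big)ds=\tfrac12\big(\|h_T\|^2-\|h_\tau\|^2-\|h_{T-\tau}\|^2\big)\le\tfrac12\|h_T\|^2 .$$

Now use (11), together with $\mathcal D\ge0$ and the bound $\|\dot h\|\le2L\sigma$ on $[T-\tau,T]$. This gives

$$\int_0^T\|\dot h_s\|^2ds\le\frac{TQ(a,b)}{2\tau}+4L^2\sigma^2(1+LT)\,\tau .$$

The inequality also holds for $\tau>T$, because $Q\ge0$ and $\|\dot h\|\le2L\sigma$. Taking the infimum over $\tau>0$ proves the claim. □

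*Proof of Theorem 2.1.* Inequality (6) follows from (9) and (11). Next,

$$\nabla J_b(u)-\nabla J_a(u)=\dot h+\nabla J_b(u)-\nabla J_b(v)$$

has norm at most $\|\dot h\|+L\|h\|$. As $h_0=0$, we have $\int_0^T\|h\|^2dt\le T^2\int_0^T\|\dot h\|^2dt$. Therefore

$$T\,E_a(b)\le(1+LT)^2\int_0^T\|\dot h\|^2dt,$$

and Lemma 2.4 yields the first half of (7).

Lemma 1.1(ii), applied to the kernel $b$ and the curve $w=u$, gives

$$\sup_{t\le T}\|h_t\|^2\le T^2E_a(b).\tag{13}$$

Together with (9) and (11), this proves the second half of (7).

Finally, $\rho_a=\rho_b$ implies $Q(a,b)=0$ and hence $E_a(b)=0$. By (13) this implies equality of the flows, which in turn implies $\rho_a=\rho_b$. □

*Remark 1.* Both exponents in (7) are optimal. Take two agents at initial distance $1$, so that $\dot r=-a(r)$, and let $a(r)=r$. For $b=(1+\varepsilon)a$, both $E_a(b)$ and $Q(a,b)$ are of order $\varepsilon^2$, by (6) and (7). For $b(r)=r+\frac\varepsilon2\sin(r/\varepsilon)$, the error $E_a(b)$ is again of order $\varepsilon^2$. However, an integration by parts shows that the travel times $\int_r^1ds/a(s)$ and $\int_r^1ds/b(s)$ differ by $O(\varepsilon^2)$, locally uniformly in $r>0$. Thus $\sup_t\|h_t\|=O(\varepsilon^2)$, and $Q(a,b)=O(\varepsilon^4)$ by (9) and (11).

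*Proof of Theorem 2.2.* It suffices to place the agents on a line. We first work on a short time interval $[-\delta,\delta]$, with $0<\delta\le\frac1{10}$.

**Step 1:** For $\beta\in[0,2\delta^2]$ let $\chi$ solve

$$\dot\chi=\beta-t^2-\chi^2,\qquad\chi(0)=0.\tag{14}$$

As long as $|t|,|\chi|\le\frac12$ we have $|\dot\chi|\le\frac12$. Hence $\chi$ exists on $[-\frac12,\frac12]$ and satisfies $|\chi(t)|\le|t|/2$. Its $C^2$ norm there is bounded independently of $\delta$, and it is odd by uniqueness.

We have $\chi(\delta)<0$ for $\beta=0$ and $\chi(\delta)>0$ for $\beta=2\delta^2$. Fix $\beta$ such that $\chi(\pm\delta)=0$. By (14), $\chi$ does not vanish identically on $[-\delta,\delta]$.

**Step 2:** For a sign $\eta\in\{\pm1\}$ put $w=\eta\chi$ and

$$y(t)=(0,\ 1+t+w,\ 4,\ 9+t,\ 11+t,\ 12+w),\qquad x_i=y_i-\frac16\sum_jy_j .$$

The two motions agree at $t=-\delta$, and their diameters are $12\pm\chi(t)$. Seven of the fifteen distances $r_{ij}=x_j-x_i$, $i<j$, do not depend on $\eta$:

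$$\begin{gathered}r_{45}=2,\quad r_{13}=4,\quad r_{34}=5+t,\quad r_{35}=7+t,\\ r_{14}=9+t,\quad r_{15}=11+t,\quad r_{26}=11-t .\end{gathered}$$

The other eight behave as follows.

| Distances | Effect of $\eta\mapsto-\eta$ |
|---|---|
| $r_{12}=1+t+w,\quad r_{56}=1-t+w$ | exchanged and reversed in time |
| $r_{23}=3-t-w,\quad r_{46}=3-t+w$ | exchanged |
| $r_{24}=8-w,\quad r_{36}=8+w$ | exchanged |
| $r_{25}=10-w,\quad r_{16}=12+w$ | each reversed in time |

So the two motions have the same time-averaged distance distribution.

**Step 3:** It remains to find kernels generating these motions. Let $\psi(z)=8z\chi(z)$, an even function, and define for $|z|\le\frac12$

$$\begin{gathered}g_1(z)=4\eta(z^2-\beta),\qquad g_5=3+2\psi,\qquad g_{11}=3+\psi,\\ g_7=-6-2\dot w-2\psi,\qquad g_9=-6+2\dot w-2\psi .\end{gathered}$$

Fix $\omega\in C_c^\infty((-\frac12,\frac12))$ equal to $1$ on $[-\frac14,\frac14]$, and set

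$$\tilde a_\eta(r)=\sum_{k\in\{1,5,7,9,11\}}(\omega g_k)(r-k).$$

Write $a_{ij}=\tilde a_\eta(r_{ij}(t))$. Every distance stays within $\frac14$ of an integer. By (14),

$$a_{12}=-4\dot w+\psi,\qquad a_{56}=-4\dot w-\psi .$$

Further, $a_{34}=g_5(t)$, $a_{35}=g_7(t)$, $a_{14}=g_9(t)$ and $a_{15}=a_{26}=g_{11}(t)$. All other $a_{ij}$ vanish. Substitution gives

$$\begin{aligned}
6\dot x_1&=-3-2\dot w=a_{12}+a_{14}+a_{15}, & 6\dot x_2&=3+4\dot w=-a_{12}+a_{26},\\
6\dot x_3&=-3-2\dot w=a_{34}+a_{35}, & 6\dot x_4&=3-2\dot w=-a_{14}-a_{34},\\
6\dot x_5&=3-2\dot w=-a_{15}-a_{35}+a_{56},\quad & 6\dot x_6&=-3+4\dot w=-a_{26}-a_{56}.
\end{aligned}$$

This is (1) with kernel $\tilde a_\eta$.

**Step 4:** The curve $t\mapsto x(-\delta+2\delta t/T)$ solves (1) on $[0,T]$ with kernel $a_\eta=\frac{2\delta}T\tilde a_\eta$, and its time averages are unchanged. The derivatives $\tilde a_\eta'$ are bounded independently of $\delta$. Hence $|a_\eta'|\le\varepsilon$ for small $\delta$. □

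We record three consequences. The first concerns the kernel itself.

**Corollary 2.5.** *Let $a,b\in X_{0,L}$.*

*(i) If $\mu_0$ is a nondegenerate Gaussian, then $\rho_a=\rho_b$ implies $a=b$.*

*(ii) If $\operatorname{diam}\operatorname{supp}\mu_0\le R$ and the coercivity inequality $E_a(b)\ge c\|a-b\|^2_{L_2(\rho_a)}$ of [1] holds for this pair, then*

$$\|a-b\|^4_{L_2(\rho_a)}\le c^{-2}C_*LR\,W_1(\rho_a,\rho_b).$$

*Proof.* In (i), the initial velocities agree by (8). So the continuous function $F[a-b]*\mu_0$ vanishes on $\mathbb R^d$. The distribution $F[a-b]$ is tempered and the Fourier transform of $\mu_0$ has no zeros, hence $F[a-b]=0$. Part (ii) combines (5) and (7). □

The second shows that nonmonotone kernels can be handled by discounting the time average.

**Corollary 2.6.** *Let $a,b\in X_{\lambda,L}$ with $\lambda$ arbitrary, and let $\gamma>-2\lambda$. If $\int_0^Te^{-\gamma t}\varrho^a_t\,dt=\int_0^Te^{-\gamma t}\varrho^b_t\,dt$, then $\mathcal T^a_t=\mathcal T^b_t$ in $H$ for all $t\in[0,T]$.*

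*Proof.* Multiply (10) by $e^{-\gamma t}$ and integrate. By (9),

$$e^{-\gamma T}\|h_T\|^2+(\gamma+2\lambda)\int_0^Te^{-\gamma t}\|h_t\|^2dt\le0 .\qquad\square$$

The third shows that, for generic finite systems, even the initial positions need not be known. We use a theorem of Boutin and Kemper [3, Theorem 1.6 of the arXiv version]: for $N\ge d+2$ there is a nonzero polynomial $f$ on $\mathbb R^{dN}$ such that every configuration with $f\ne0$ is determined by the multiset of its pairwise distances, up to isometry and relabeling.

**Corollary 2.7.** *Let $N\ge d+2$. For every $x(0)$ outside a proper algebraic subset of $\mathbb R^{dN}$, every strictly increasing $a\in X_{0,L}$, and all but finitely many $T>0$, the following holds. Suppose that another solution $y$ of (1) in $\mathbb R^{dN}$, with arbitrary initial positions and a strictly increasing kernel $b\in X_{0,L}$, has the same time-averaged distance distribution as $x$. Then $y=x$ on $[0,T]$, up to one fixed isometry and relabeling.*

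*Proof.* Assume that $f(x(0))\ne0$ and that the distances $r_{ij}(0)$, $i<j$, are positive and distinct. By Lemma 1.1(iii), only finitely many $T$ satisfy an equation $r_{ij}(T)=r_{kl}(0)$. We exclude these.

For either solution, a pair of agents with distinct initial positions contributes to $\rho$ a density that is positive and continuous on the closed interval between its final and initial distances, and zero elsewhere. Coincident agents contribute only to the atom at $0$. So the total density can jump downwards only at initial distances.

By the choice of $T$, it does jump downwards at all $\binom N2$ points $r_{ij}(0)$. These must therefore be the pairwise distances of $y(0)$. After an isometry and a relabeling we have $y(0)=x(0)$, and (8) applies. □

## 3 Henderson et al.

**The setting:** A classical fluid in thermal equilibrium, with known density and temperature and an unknown pair potential.

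**Data:** The radial distribution function.

**Result:** The data determine the potential up to a constant (Henderson [4]). Frommer, Hanke and Jansen [5] give a rigorous proof in the thermodynamic limit.

**Approach:** Test the Gibbs variational principle of each of two systems with the state of the other, and add the inequalities.

i) Lemma 2.3 borrows this device. The Gibbs principle is replaced by the evolution variational inequality for gradient flows [6], whose time integral involves exactly the measure $\rho$ of [1]. Unlike the equilibrium statement, the dynamical one has a convexity threshold. Lemma 2.4 reaches it, and Theorem 2.2 shows that it cannot be crossed.

ii) Out of equilibrium, Klatt, Bair, Löwen and Wittmann [7] prove uniqueness of an *external* potential given the *time-resolved* density. Existing methods for interaction kernels use labeled trajectories [2, 8], the density in space and time [9], unlabeled configurations at known times [10], or ensembles of steady configurations [11]. We know of no earlier result that recovers the dynamics from a time-averaged distance distribution. By (8), any uniqueness theorem for $a$ from the complete evolution of a given $\mu_0$ under (2) becomes, for nondecreasing kernels, a uniqueness theorem from $\rho$.

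iii) The iteration below corrects the kernel by the mismatch between observed and simulated distance statistics, as iterative Boltzmann inversion [12] does at equilibrium. Once Theorem 2.1 is available, its analysis is the standard one for averaged stochastic approximation [13]. The lower bound uses Le Cam's two-point method, with a first-order cancellation like the one behind the rate $n^{-1/4}$ for finite mixtures [14].

## 4 Analysis

Let $0\le\lambda<L$ and $\operatorname{diam}\operatorname{supp}\mu_0\le R$. The restrictions to $[0,R]$ of kernels in $X_{\lambda,L}$ form a compact convex set $K\subset L_2(0,R)$. Let $\Pi$ be the metric projection onto $K$.

We observe distances $r_1,\dots,r_n$ drawn independently from $\rho^N_a$, conditionally on the random initial positions of the $N$ agents, which are not observed. The case $N=\infty$ means sampling from $\rho_a$. Starting from any $b_1\in K$, define

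$$b_{k+1}=\Pi\Big(b_k+\alpha\big(\mathbf 1_{[r_k,R]}-G_{b_k}\big)\Big),\qquad\alpha=LR/\sqrt n .$$

Each step uses one observation and one solution of (2). The estimators are

$$\widehat a=\frac1n\sum_{k=1}^nb_k,\qquad\widehat{\mathcal T}_t=\frac1n\sum_{k=1}^n\mathcal T^{b_k}_t .$$

**Theorem 4.1 (Sampling error).** *Put $e_{n,N}=LR^2\big(n^{-1/2}+(3+LT)N^{-1/2}\big)$. For every $a\in X_{\lambda,L}$,*

$$\mathbb E\Big[\|\widehat{\mathcal T}_T-\mathcal T^a_T\|^2+2\lambda\int_0^T\|\widehat{\mathcal T}_t-\mathcal T^a_t\|^2dt\Big]\le T\,e_{n,N}$$

*and*

$$\mathbb E\big[E_a(\widehat a)^2\big]\le C_*\,e_{n,N}.$$

*Proof.* Write $(\cdot,\cdot)$ and $|\cdot|_2$ for the scalar product and norm of $L_2(0,R)$. Since $\Pi$ is nonexpansive and fixes $a$,

$$|b_{k+1}-a|_2^2\le|b_k-a|_2^2+2\alpha\big(b_k-a,\mathbf 1_{[r_k,R]}-G_{b_k}\big)+\alpha^2R .$$

Condition on the initial positions and on $r_1,\dots,r_{k-1}$. The mean of $\mathbf 1_{[r_k,R]}$ is then the distribution function $G^N$ of $\rho^N_a$, and

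$$\begin{aligned}(b_k-a,G^N-G_{b_k})&=-Q(a,b_k)+(b_k-a,G^N-G_a)\\&\le-Q(a,b_k)+LR\,W_1(\rho^N_a,\rho_a).\end{aligned}$$

Sum over $k$, and use $|b_1-a|_2^2\le L^2R^3$ and Lemma 1.2. This gives

$$\frac1n\sum_{k=1}^n\mathbb E\,Q(a,b_k)\le\frac{L^2R^3}{2\alpha n}+\frac{\alpha R}2+LR\,\mathbb E\,W_1(\rho^N_a,\rho_a)\le e_{n,N}.$$

Both claims follow from (6), (7) and Jensen's inequality, because squared norms and $b\mapsto E_a(b)^2$ are convex. □

For $\lambda>0$, the dependence of the trajectory error on $n$ cannot be improved uniformly in $\mu_0$.

**Theorem 4.2 (Lower bound).** *Let $0<\lambda<L$, $T,R>0$ and $d\ge1$. There is $c>0$ with the following property. For every $n$ there is a measure $\mu_0$, consisting of three equal atoms and with support of diameter $R$, such that every estimator $\widetilde{\mathcal T}$ based on $\mu_0$ and $n$ independent samples of $\rho_a$ satisfies*

$$\sup_{a\in X_{\lambda,L}}\mathbb E\int_0^T\|\widetilde{\mathcal T}_t-\mathcal T^a_t\|^2dt\ge\frac c{\sqrt n}.$$

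*Proof.* We construct two kernels whose flows differ by order $\varepsilon$, while their distance densities differ by $O(\varepsilon^2)$.

**Step 1:** Spatial rescaling preserves $X_{\lambda,L}$, so assume $R=2$. Place the agents on a line at $-1,\varepsilon,1$, and write the two gaps as $p=m+\varepsilon y$ and $q=m-\varepsilon y$. For a smooth kernel $b$, system (1) becomes

$$\begin{aligned}\dot m&=-\tfrac16\big[b(m+\varepsilon y)+b(m-\varepsilon y)+2b(2m)\big],\\ \dot y&=-\frac y2\int_{-1}^1b'(m+\varepsilon yz)\,dz,\end{aligned}\tag{15}$$

with $m(0)=y(0)=1$. This system is smooth and even in $\varepsilon$, including at $\varepsilon=0$. Put $\kappa=(\lambda+L)/2$ and $\vartheta=e^{-\kappa T}$. For the kernel $a(r)=\kappa r$, the solution is $m=y=e^{-\kappa t}$.

Let $Z=\{\vartheta,2\vartheta,1,2\}$. Choose an open interval $I\subset(\vartheta,\min\{1,2\vartheta\})$ such that none of the disjoint intervals $2^jI$, $j\ge0$, meets $Z$. For $f\in C_c^\infty(I)$ define

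$$\varphi_f(r)=\sum_{j\ge0:\ 2^jI\subset(0,2)}(-1)^jf(2^{-j}r).$$

Then $\varphi_f$ vanishes near $Z$, and $\varphi_f(2r)=-\varphi_f(r)$ for $r\in[\vartheta,1]$. For $\varepsilon=0$ and $b=a+\varphi_f$, the solution of (15) is therefore

$$m=e^{-\kappa t},\qquad y=e^{-\kappa t}\exp\Big(-\int_0^t\varphi_f'(e^{-\kappa s})\,ds\Big).\tag{16}$$

Let $j_*$ be the largest $j$ with $2^jI\subset(0,1)$. Substitution and integration by parts give

$$\ell(f):=\int_0^T\varphi_f'(e^{-\kappa s})\,ds=\frac1\kappa\sum_{j=0}^{j_*}\Big(-\frac12\Big)^j\int_I\frac{f(r)}{r^2}\,dr,$$

so $\ell$ is a nonzero linear functional. Choose $f_1$ with $\ell(f_1)\ne0$. Choose $f_0\ne0$ with $\ell(f_0)=0$ and $\|\varphi_{f_0}'\|_\infty<(L-\lambda)/2$.

**Step 2:** We now match the final states exactly. Take a nonzero function $g\ge0$ in $C_c^\infty((\max\{1,2\vartheta\},2))$, and consider

$$b=a+\varphi_{f_0}+s_1g+s_2\varphi_{f_1}.$$

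At $(s_1,s_2,\varepsilon)=0$ we have $m(T)=y(T)=\vartheta$. At this point (16) gives $\partial_{s_2}m(T)=0$ and $\partial_{s_2}y(T)=-\vartheta\ell(f_1)\ne0$. Linearizing (15) gives

$$\partial_{s_1}m(T)=-\frac13\int_0^Te^{-\kappa(T-t)}g(2e^{-\kappa t})\,dt<0 .$$

The implicit function theorem provides smooth functions $s_1(\varepsilon),s_2(\varepsilon)$, vanishing at $0$, for which $m(T)=y(T)=\vartheta$. They are even, by uniqueness. Call the resulting kernel $b_\varepsilon$. It belongs to $X_{\lambda,L}$ for small $\varepsilon$.

Under $b_\varepsilon$ and $a$, the values of $p-q=2x_2-x_1-x_3$ differ by $2\varepsilon(y-e^{-\kappa t})$. As $\varepsilon\to0$, $y$ converges uniformly to the function in (16) with $f=f_0$, which is not identically $e^{-\kappa t}$. Hence, for some $c_1>0$ and all small $\varepsilon$,

$$\int_0^T\|\mathcal T^a_t-\mathcal T^{b_\varepsilon}_t\|^2dt\ge c_1\varepsilon^2.\tag{17}$$

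**Step 3:** Both $\rho_a$ and $\rho_{b_\varepsilon}$ have an atom of mass $\frac13$ at $0$. Each of the distances $p$, $q$, $p+q$ is smooth in $(t,\varepsilon)$ and has negative time derivative. It contributes the density $\frac2{9T}|dt/dr|$ on the interval it sweeps. By Step 2, this interval is the same for the two kernels.

The kernels agree on a fixed neighborhood of $Z$. At $t=0$ and $t=T$ the two solutions agree, and all their distances are within $|\varepsilon|$ of $Z$. By uniqueness, the solutions coincide on $[0,t_0]\cup[T-t_0,T]$, for some $t_0>0$ independent of small $\varepsilon$. For each of the three distances, the difference of the two densities therefore vanishes in a fixed neighborhood of the endpoints. Extended by zero, it is smooth in $(r,\varepsilon)$.

Let $\Delta(r,\varepsilon)$ be the sum of these three differences, that is, the density of $\rho_{b_\varepsilon}-\rho_a$. It is even in $\varepsilon$, because $\varepsilon\mapsto-\varepsilon$ only exchanges $p$ and $q$. It vanishes at $\varepsilon=0$, where $p=q=e^{-\kappa t}$ for both kernels. Hence $|\Delta|\le C\varepsilon^2$.

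On the three swept intervals, the density of $\rho_a$ is at least $1/(9\kappa T)$. Bounding the Kullback–Leibler divergence by the chi-square divergence, we obtain

$$\mathrm{KL}(\rho_{b_\varepsilon}\,|\,\rho_a)\le9\kappa T\int_0^2\Delta^2dr\le C'\varepsilon^4 .$$

**Step 4:** Take $\varepsilon=c_0n^{-1/4}$ with $c_0$ small. By Pinsker's inequality, the total variation distance between $\rho_a^{\otimes n}$ and $\rho_{b_\varepsilon}^{\otimes n}$ is at most $\frac12$. So the minimum of these two measures has mass at least $\frac12$.

For every sample, the squared errors of $\widetilde{\mathcal T}$ against the two flows add up to at least $\frac12c_1\varepsilon^2$, by (17). Integrating against the minimum of the two measures shows that one of the two risks is at least $\frac18c_1c_0^2\,n^{-1/2}$. □

*Remark 2.* In this example $W_1(\rho_a,\rho_{b_\varepsilon})=O(\varepsilon^2)$. So for $\lambda>0$, the Hölder exponent $\frac12$ that (5) and (6) give for the map from $\rho$ to the flow is also optimal. Both optimality statements concern bounds uniform in $\mu_0$, since the example depends on $\varepsilon$. We do not claim optimality for the term in $N$, or for the bound on $E_a(\widehat a)$, in Theorem 4.1.
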